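# Estimating extra-sample error when the models are wrong and the fitting method is arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

The criterion XAIC of van Ommen (2014) estimates prediction error at given test inputs with bias $o(1)$ on the scale of AIC. This guarantee requires a correct and regular model, maximum likelihood fitting, and equal average entropy of the training and test outputs. We construct a criterion that needs no entropy equality and applies to any prediction procedure whose loss has a suitable envelope, including procedures that select or average models. If some model of smoothness $\nu>2$ in its parameter is correct, the bias is $O(n^{1-\nu/2})$, also under extrapolation. If no model is correct, but the output distribution is $\beta$-Hölder in a $d$-dimensional input and ranges over a class of polynomial metric entropy, we bound the bias explicitly in terms of the inputs. For evenly spread training inputs, this bound is optimal up to a constant for *every* test set. Bias $o(1)$ is then attainable for all procedures and test sets exactly when $\beta>d$; for in-sample error the threshold is $\beta>d/2$. Both upper bounds can be attained by a single criterion.

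## 1 INTRODUCTION

In supervised learning we observe outputs $Y=(y_1,\dots,y_n)$ at inputs $X=(x_1,\dots,x_n)$, and want to predict outputs $y'_1,\dots,y'_{n'}$ at inputs $X'=(x'_1,\dots,x'_{n'})$. We treat all inputs as fixed. The outputs are independent, and an output at $x$ has an unknown distribution $P_x$.

A *procedure* turns the data into predictive densities $\hat g_j(\cdot\mid Y)$, one for each test input. It may depend on $X$ and $X'$ in any way. With $L_j(Y,z)=-2\log\hat g_j(z\mid Y)$, its *extra-sample error* is

$$\mathrm{Err}=\frac n{n'}\sum_{j=1}^{n'}\mathrm E\,L_j(Y,y_j').\tag{1}$$

The choice $X'=X$ gives the *in-sample error*, which is the target of AIC (Akaike, 1973). The choice $n'=1$ gives the focused problem of predicting at a single input. On the scale of (1), one superfluous parameter costs an amount of order one, so an estimator must have bias $o(1)$ to register that cost correctly.

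### 1.1 WHAT IS KNOWN ABOUT XAIC

Theorem 1 of van Ommen (2014) concerns the maximum likelihood estimator $\hat\theta$ in a regular model $g$ with $k$ parameters. It states that

$$\mathrm{XAIC}=-2\log g(Y\mid X,\hat\theta)+k+\kappa_{X'},\qquad \kappa_{X'}=\frac n{n'}\operatorname{tr}\{I(\theta_o\mid X')\operatorname{Cov}(\hat\theta\mid X)\},$$

has expectation $\mathrm{Err}+o(1)$, where $I$ is the Fisher information. There are two further hypotheses: the model contains the truth, with parameter $\theta_o$, and the outputs have the same average entropy at $X$ as at $X'$.

Without these hypotheses the bias can have order $n$. In a correct logistic regression model, for example, $\mathrm{XAIC}/2n$ approximates the average training entropy, whereas $\mathrm{Err}/2n$ approximates the average test entropy. This discrepancy is at least shared by all correct models. For wrong models it varies with the model, since the quality of an approximation at $X$ need not carry over to $X'$. The theorem also leaves open how to assess the predictor one finally uses, whose model was selected on the same data.

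### 1.2 REMOVING THE HYPOTHESES

We address these restrictions together by estimating the joint distribution of all $n$ training outputs and one test output. The estimate is a random *signed* measure whose expectation is very close to that distribution. Integrating the loss of any procedure against it gives a nearly unbiased estimate of (1). The procedure need not be continuous or stable, and its number of parameters plays no role beyond a bound on its loss.

For a predictor that does not depend on the data, local interpolation is known to give bias of order $n^{-\beta/d}$ per observation (Holzmann and Meister, 2024). Our result shows that the same order is attainable when the predictor is an arbitrary function of the data used to assess it. We also determine exactly the smaller term that this dependence adds.

### 1.3 CONTENTS

Section 2 states the main theorem, and Section 3 defines the criterion and bounds its variance. Lower bounds follow in Section 4. Section 5 discusses related work and the origins of our tools, and Section 6 lists open questions. The supplementary material contains the regularity conditions and the proofs.

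## 2 ESTIMATING THE ERROR OF AN ARBITRARY PROCEDURE

### 2.1 PRELIMINARIES

Fix a measurable function $V\ge0$ on the output space and a constant $M\ge2$. For a signed measure $\mu$ on that space, $\|\mu\|_1$ is its total variation norm and $\|\mu\|=\int(1+V)\,d|\mu|$. The only condition on the procedure is the following.

**Assumption 1.** The losses are measurable, and for all $j$, $Y$ and $z$,
$$|L_j(Y,z)|\le B\Big\{1+V(z)+\frac1n\sum_{i=1}^nV(y_i)\Big\}.$$

This covers every way of selecting or mixing densities that satisfy $|2\log g|\le B(1+V)$. It also covers unrestricted least squares in a Gaussian linear model with fixed variance. There we can take $V(y)=y^2$ and $B$ of order $1+\max_j\kappa_{x_j'}$, because the squared prediction at $x$ is at most $\kappa_x\sum_iy_i^2/n$.

Something must link the distributions at $X'$ to those at $X$. We consider two alternatives.

**Assumption 2.** At the training and test inputs, $P_x=G_{x,\theta_o}$ for some member of a known *reference model* $\{G_{x,\theta}:\theta\in\Theta\subset\mathbf R^k\}$ that is regular of order $\nu>2$.

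Regularity is spelled out in Assumption 4 of the supplementary material. It asks for $\nu$-Hölder smoothness in $\theta$, moment bounds and identifiability, uniformly on a compact set. These are quantitative counterparts of the conditions used for XAIC, and are not implied by them. Logistic, Poisson and Gaussian linear regression are regular of every order on compact convex parameter sets, if the design vectors are bounded and the eigenvalues of $X^\top X/n$ are bounded away from zero. The procedure being assessed need not use the reference model.

For the second alternative, let $\beta>0$. The Hölder norm $\|f\|_\beta$ of a function on $[0,1]^d$ is the largest supremum norm of its derivatives of order at most $m=\lceil\beta\rceil-1$, plus the largest $(\beta-m)$-Hölder constant of those of order $m$.

**Assumption 3.** The training inputs lie in $[0,1]^d$, and on this cube:

1. the function $x\mapsto\int\phi\,dP_x$ has $\beta$-Hölder norm at most $M$ for every measurable $\phi$ with $|\phi|\le1+V$;
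2. every $P_x$ belongs to a known class $\mathcal P$ of distributions satisfying $\int V^2dP\le M$, and for each $\epsilon\in(0,1]$, $\mathcal P$ contains an $\epsilon$-net for $\|\cdot\|_1$ with at most $\exp(M\epsilon^{-M})$ elements.

For finitely many output values, item 2 is automatic once $M$ is large. With $V(y)=y^2$ and bounded fourth moments, it holds for counts, and for densities on $\mathbf R$ in a Hölder ball of any positive exponent. The noise need not be additive, homoscedastic or of a parametric form.

### 2.2 MAIN RESULT

For inputs in the cube, define

$$h=\sup_{x\in[0,1]^d}\operatorname{dist}(x,X),\qquad t_j=\operatorname{dist}(x_j',X),\qquad \tau=\frac1{n'}\sum_{j=1}^{n'}\big(t_j^\beta+t_jh^{\beta-1}\big).$$

Thus $h$ is the fill distance of the training inputs, and $\tau\le2h^\beta$. Throughout, $C$ and $c$ are positive constants that depend only on $M,\nu,k,\beta,d$ and may change from line to line.

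**Theorem 1.** *For every procedure satisfying Assumption 1 and every $n'\ge1$, the criterion $\widehat{\mathrm{Err}}$ of Section 3 has the following properties.*

*(a) Under Assumption 2, its parametric version satisfies*
$$|\mathrm E\,\widehat{\mathrm{Err}}-\mathrm{Err}|\le CB\,n^{1-\nu/2}.\tag{2}$$

*(b) Under Assumption 3, for test inputs in the cube, its nonparametric version satisfies*
$$|\mathrm E\,\widehat{\mathrm{Err}}-\mathrm{Err}|\le CB\,n\,(\tau+h^{2\beta}).\tag{3}$$

*(c) Let the training inputs lie in the cube, with $h\le Mn^{-1/M}$. Take a reference model that is regular of order $\nu$, whose members satisfy Assumption 3, and whose partial $\theta$-derivatives of order less than $\nu$ satisfy item 1 of that assumption. Then the combined version satisfies (2) whenever the hypotheses of (a) hold, and (3) whenever those of (b) hold.*

*In each case $\mathrm E\,\widehat{\mathrm{Err}}{}^{\,2}\le CB^2n^2$.*

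Part (a) gives the $o(1)$ conclusion known for XAIC without the entropy equality. It applies equally to wrong candidate models and to predictions made after model selection. For the three regression models above, any prescribed negative power of $n$ is attainable.

Part (b) needs no correct model. If $h$ has order $n^{-1/d}$, the bias is $O(n^{1-\beta/d})$ uniformly over test sets. For iid training inputs with a density bounded away from zero, $h=O((\log n/n)^{1/d})$ almost surely, so the conditional bias again vanishes when $\beta>d$.

In part (c), the user need not know whether the reference model is correct.

## 3 THE CRITERION

### 3.1 BORROWING TRAINING OUTPUTS

Suppose first that all outputs have the same distribution $P$, and that $Q$ is a rough estimate of it. With $\Delta=P-Q$, telescoping gives

$$P^{\otimes(r+1)}=\sum_{l=0}^{r}\Delta^{\otimes l}\otimes Q\otimes P^{\otimes(r-l)}+\Delta^{\otimes(r+1)}.$$

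Each term in the sum has only $r$ unknown factors, so it can be estimated without bias from $r$ observations. The remainder has total variation $\|\Delta\|_1^{r+1}$.

In other words, we fill the position of the test output with $Q$ and borrow a training output to correct the error. This leaves a vacancy in the training set, which we fill in the same way. Each repetition multiplies the remaining error by the error of $Q$. When the inputs differ, the borrowed outputs have the wrong distribution. We compensate by interpolation, by the reference model, or by both.

### 3.2 DEFINITION

Put $N=\lceil\nu\rceil-1$. The *combined* version uses all the ingredients below. The *parametric* version sets all interpolation weights to zero. The *nonparametric* version sets $N=0$ and $G=0$, so that the terms $S_u$ vanish.

**Folds.** Take a rooted tree of constant depth $r$, specified in the proof, in which each non-leaf node $u$ has children $u0,\dots,uN$. Each node $u$ except the root receives a set $F_u$ of training indices, called a fold. Write $T_u$ for the union of the folds strictly below $u$. We divide the indices into two groups, each consisting of one *pilot fold* and the folds of two such trees. All folds are disjoint and are chosen by Lemma 5.

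**Pilot estimates.** In each group, the pilot fold supplies the estimates $\tilde\theta$ and $Q_x\in\mathcal P$ of Lemma 7. The parametric version uses $Q_x=G_{x,\tilde\theta}$ instead. Each tree uses the estimates of its own group.

**Weights.** Lemma 6 supplies weights $v_i^F(x)$ that interpolate at $x$ from a fold $F$, and weights $w_i(x)$ that interpolate from the whole training set. Outside the cube we put $w(x)=0$. For any weights $v$, let
$$H_{x,v}(\theta)=G_{x,\theta}-\sum_iv_iG_{x_i,\theta}.$$
This is the interpolation error according to the reference model.

**Expansion.** Let $\psi(\cdot\mid x,\theta)$ be the score and $I_F$ the total Fisher information of a fold. For $i$ in a tree fold $F$, put
$$\xi_i=I_F(\tilde\theta)^{-1}\psi(y_i\mid x_i,\tilde\theta),\qquad \zeta_F(\theta)=I_F(\tilde\theta)^{-1}\sum_{i\in F}\int\psi(\cdot\mid x_i,\tilde\theta)\,dG_{x_i,\theta}.$$
Given a non-leaf node $u$ and $H=H_{x,v}$, start from $R_0=H-H(\tilde\theta)$ and define, for $m=1,\dots,N$,
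$$A_m=\frac1{m!}\partial^mR_{m-1}(\tilde\theta),\qquad R_m=R_{m-1}-A_m[\zeta_{F_{u1}},\dots,\zeta_{F_{um}}].\tag{4}$$
Each $A_m$ is an $m$-linear map whose values are signed measures.

**Filling a vacancy.** Number the training positions $1,\dots,n$, and give the test output position $0$. For a training index $a\notin T_u$, we define a signed measure $K_u(a)$ on the positions $\{a\}\cup T_u$. At a leaf, $K_u(a)=Q_{x_a}$. At any other node, with $v=v^{F_{u0}}(x_a)$,

$$K_u(a)=\sum_{i\in F_{u0}}v_i\big\{Q_{x_i}+(\delta_{y_i}-Q_{x_i})\otimes K_{u0}(i)\big\}+S_u(H_{x_a,v}),\tag{5}$$

$$S_u(H)=H(\tilde\theta)+\sum_{m=1}^N\ \sum_{i_1\in F_{u1},\dots,i_m\in F_{um}}A_m[\xi_{i_1},\dots,\xi_{i_m}]\otimes K_{u1}(i_1)\otimes\dots\otimes K_{um}(i_m).\tag{6}$$

In each term, the first factor occupies the position being filled. Any position $i\in T_u$ not occupied by a displayed factor receives the point mass $\delta_{y_i}$. Thus $K_u(a)$ depends only on the pilot fold and the outputs in $T_u$.

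**Duplicating an output.** For a training index $i$, let $u,u'$ be the two roots of the group that does not contain $i$. Put $K=K_u(i)$, and let $K'$ be $K_{u'}(i)$ with position $i$ renamed $0$. Define
$$\Gamma_i=\delta^{(0)}_{y_i}\otimes K+K'\otimes\delta^{(i)}_{y_i}-K'\otimes K,\tag{7}$$
where the superscripts indicate positions. This estimates the joint distribution of $Y$ and an independent copy of $y_i$.

Finally, fix any root $u_*$ and define
$$\Xi(x)=\sum_iw_i(x)\Gamma_i+S_{u_*}(H_{x,w(x)}),\qquad \widehat{\mathrm{Err}}=\frac n{n'}\sum_{j=1}^{n'}\int L_j\,d\Xi(x_j').\tag{8}$$
Here $S_{u_*}$ fills position $0$. In (7) and (8), all unoccupied training positions receive their observed values.

### 3.3 PENALTY FORM AND VARIANCE

For stable procedures, (8) is a measure of fit plus a bounded penalty. Let $\hat P_j$ be the marginal of $\Xi(x_j')$ at position $0$, and put $\bar w_i=\sum_j|w_i(x_j')|/n'$.

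**Proposition 2.** *In case (a) or (b) of Theorem 1, let $V=0$. Suppose that replacing one training output changes each $L_j$ by at most $\gamma$. Then the criterion (8) satisfies*
$$\Big|\widehat{\mathrm{Err}}-\frac n{n'}\sum_j\int L_j(Y,z)\,\hat P_j(dz)\Big|\le Cn\gamma,$$
$$\operatorname{Var}\widehat{\mathrm{Err}}\le C\Big(n^3\gamma^2+B^2n+B^2n^2\sum_i\bar w_i^2\Big).$$

Suppose $\gamma=O(1/n)$. In case (b), suppose also that each ball of radius $h$ contains a fraction $O(1/n)$ of the test inputs. Then the variance is $O(n)$, the usual order for the log-likelihood term of XAIC.

Without stability, variance of order $n^2$ is unavoidable. For Bernoulli($p$) outputs, predict success with probability $3/4$ if the sample mean exceeds $2/3$, and with probability $1/4$ otherwise. Between $p=2/3$ and $p=2/3+n^{-1/2}$, Err changes by order $n$, while the $\chi^2$ divergence between the sample distributions stays bounded. By Cauchy–Schwarz, an estimator with bias $o(n)$ at both points has variance of order at least $n^2$ at the first.

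## 4 IN-SAMPLE VS EXTRA-SAMPLE: THE SMALLEST POSSIBLE BIAS

The *minimax bias* of a procedure is $\inf_T\sup_P|\mathrm E\,T-\mathrm{Err}|$. The supremum is over distributions satisfying Assumption 3. The infimum is over all integrable statistics, with no restriction on their variance.

**Theorem 3.** *Let the outputs be binary, let $V=0$, let $\mathcal P$ contain all Bernoulli distributions, and let all inputs lie in the cube.*

*(a) Suppose that the training inputs are pairwise at least $h/M$ apart. For every $X'$, the supremum of the minimax bias over procedures satisfying Assumption 1 with $B=3$ lies between $cn(\tau+h^{2\beta})$ and $Cn(\tau+h^{2\beta})$.*

*(b) For arbitrary $X$, $X'$ and $s\in(0,1]$, maximum likelihood in the model with a constant success probability $\theta\in[1/4,3/4]$ has minimax bias at least $cns^\beta\,\#\{j:t_j\ge s\}/n'$.*

The separation in (a) forces $h$ to have order $n^{-1/d}$. The two extreme cases are therefore as follows.

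| Test inputs | Worst-case minimax bias | It is $o(1)$ exactly when |
|---|---|---|
| Equal to the training inputs | order $n^{1-2\beta/d}$ | $\beta>d/2$ |
| A fixed fraction at distance of order $n^{-1/d}$ from $X$ | order $n^{1-\beta/d}$ | $\beta>d$ |

By a volume argument, the second row is the typical one when test inputs are drawn from a bounded density. Part (b) shows that its threshold already applies to maximum likelihood with one parameter.

Some restriction on $\mathcal P$ is needed as well, however smooth the dependence on $x$.

**Proposition 4.** *Let the outputs lie in $[0,1]$, let $V=0$, and delete item 2 from Assumption 3. For every $n$, some procedure satisfying Assumption 1 with $B=3$ has minimax bias at least $n/2$, even if $P_x$ is known not to depend on $x$.*

## 5 DISCUSSION

### 5.1 RELATION TO OTHER CRITERIA

Several criteria besides XAIC treat given test inputs. Yano and Komaki (2015) assess Bayesian predictive distributions in locally misspecified submodels of a correct model. Kawakubo, Sugasawa and Kubokawa (2018) treat normal linear mixed models, including underspecified candidates. Rabinowicz and Rosset (2020) treat linear predictors with correlated outputs, a dependence that we do not cover. For independent outputs, Theorem 1(a) removes such restrictions on the form of the predictor, and Theorem 1(b) also removes the need for a correct model.

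Misspecification is commonly handled by importance weighting. Shimodaira (2000) and Iba and Yano (2021) derive information criteria from the ratio of test and training input densities. Importance-weighted leave-one-out cross-validation (Sugiyama, Krauledat and Müller, 2007) applies to any procedure, but it is unbiased for the error at sample size $n-1$, averaged over random inputs. Zhang, Xie and Zhang (2026) allow a bounded, estimated ratio for averages of weighted least squares fits. Our bounds are conditional on the inputs and include a single test point, for which a density ratio need not exist.

For in-sample error, covariance penalties and Stein-type identities cover general procedures under particular noise distributions (Efron, 2004; Deledalle, 2017).

### 5.2 RELATION TO MATCHING AND SAMPLE AMPLIFICATION

The closest predecessor of Theorem 1(b) is the work of Holzmann and Meister (2024). Under random design, they estimate the test expectation of a *fixed* function with conditional bias of order $n^{-\beta/d}$. They also note a matching lower bound on a grid, using a function that vanishes at the design points. We use that argument for the term $\tau$ and for Theorem 3(b). The contribution here is to control the dependence of the loss on the training outputs, and to identify the resulting rate $\tau+h^{2\beta}$ for every test set.

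Sample amplification (Axelrod et al., 2020) also turns $n$ observations into an approximation of $n+1$. For iid data on an alphabet of size $a$, Feldman et al. (2026) use an amplification with total variation error at most $\sqrt a/n$. On the scale of (1) this bound has order one. Allowing signed measures is what lets us obtain a vanishing error.

Several tools are borrowed. Correcting a pilot estimate by products of independent residuals is the idea behind higher-order influence functions (Robins et al., 2008). The product form of the error in (7) is familiar from doubly robust cross-fitting (Newey and Robins, 2018). Lemma 6 adapts local polynomial reproduction (Wendland, 2005). Lemma 7 uses the estimators of Le Cam (1973), Birgé (2006) and Yatracos (1985). The random perturbation in the $h^{2\beta}$ lower bound parallels arguments for variance estimation (Wang et al., 2008). Proposition 4 uses the $n$-wise independent variables of Joffe (1974); Luo and Barber (2024) prove related impossibility results for black-box tests.

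## 6 CONCLUSIONS AND FUTURE WORK

Extra-sample error can be estimated with vanishing bias on the scale of AIC without maximum likelihood, equal entropies or a correct model. In the absence of a correct model, we have found the optimal order of the bias for evenly spread training inputs.

These results concern estimation of the error. We have not proved an oracle inequality for selection by (8), and we report no experiments. The number of folds, and hence the constants, can be large, so XAIC remains preferable in the correct Gaussian linear models where it is exact. It would be useful to find a cheaper construction, and to determine the optimal bias for irregular designs.

## SUPPLEMENTARY MATERIAL

**Assumption 4 (Regularity of order $\nu$).** The set $\Theta$ is compact and convex, with diameter at most $M$. With $N=\lceil\nu\rceil-1$, the following hold for all training and test inputs $x$ and all $\theta,\theta'\in\Theta$.

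1. The distributions $G_{x,\theta}$ are defined on an open neighbourhood of $\Theta$, and are $N$ times continuously differentiable there in the norm $\|\cdot\|$. On $\Theta$, the derivatives of order at most $N$ have norm at most $M$, the $N$th derivative is $(\nu-N)$-Hölder with constant $M$, and $\int V^2dG_{x,\theta}\le M$.
2. The derivative $\partial G_{x,\theta}$ has a density $\psi(\cdot\mid x,\theta)$ with respect to $G_{x,\theta}$, and $|\psi|\le M(1+V)$ everywhere. The information $I(\theta\mid x)=\int\psi\psi^\top dG_{x,\theta}$ is $M$-Lipschitz in $\theta$.
3. The eigenvalues of $\sum_iI(\theta\mid x_i)$ are at least $n/M$, and $\sum_i\|G_{x_i,\theta}-G_{x_i,\theta'}\|_1\ge n|\theta-\theta'|/M$.

In the construction we may suppose that $n$ exceeds a suitable constant whenever a reference model is used, and that $h$ is below a suitable constant whenever interpolation is used. Otherwise we define $\widehat{\mathrm{Err}}=0$, and Theorem 1 follows from $|\mathrm{Err}|\le CBn$. For part (c), this reduction uses $cn^{-1/d}\le h\le Mn^{-1/M}$.

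**Lemma 5 (Folds).** *For any constant $J$, the training indices can be partitioned into $J$ folds, without using the outputs, so that every fold $F$ has the following properties.*

*(i) If interpolation is used, its inputs have fill distance at most $Ch$.*

*(ii) If a reference model is used, then for all $\theta,\theta'\in\Theta$ the eigenvalues of $I_F(\theta)$ are at least $cn$, and $\sum_{i\in F}\|G_{x_i,\theta}-G_{x_i,\theta'}\|_1\ge cn|\theta-\theta'|$.*

**Proof.** If interpolation is used, divide the cube into congruent subcubes with side between $3Jh$ and $6Jh$. The interior of each contains $J$ disjoint closed balls of radius $h$, and hence $J$ training inputs. Assign these to the $J$ folds by a uniformly random permutation, independently across subcubes. This guarantees (i). Assign every index not yet used to an independent uniform fold.

Let $a_1,\dots,a_n$ be uniformly bounded, uniformly Lipschitz functions of $(\theta,\theta',e)$, where $e$ is a unit vector. Each index belongs to $F$ with probability $1/J$, and the assignments are independent between blocks of at most $J$ indices. For fixed $\epsilon>0$, Hoeffding's inequality on a finite net therefore gives
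$$\max_F\,\sup_{\theta,\theta',e}\Big|\sum_{i\in F}a_i-\frac1J\sum_{i=1}^na_i\Big|\le\epsilon n$$
with probability tending to one. Apply this with $\epsilon=1/(2JM)$ to
$$e^\top I(\theta\mid x_i)e\qquad\text{and}\qquad\Big\|\int_0^1\partial G_{x_i,\theta+t(\theta'-\theta)}[e]\,dt\Big\|_1.$$
For $e=(\theta'-\theta)/|\theta'-\theta|$, the second function equals $\|G_{x_i,\theta}-G_{x_i,\theta'}\|_1/|\theta-\theta'|$. By item 3 of Assumption 4, some realization satisfies (ii). ∎

**Lemma 6 (Weights).** *For every fold $F$ and every $x$ in the cube, there are weights $(v_i^F(x))_{i\in F}$ and $(w_i(x))_{i\le n}$, supported on inputs within $Ch$ of $x$, each with sum one and absolute sum at most $C$, such that for all $f$,*
$$\Big|f(x)-\sum_iv_i^F(x)f(x_i)\Big|\le C\|f\|_\beta h^\beta,\qquad \Big|f(x)-\sum_iw_i(x)f(x_i)\Big|\le C\|f\|_\beta(t^\beta+th^{\beta-1}),$$
*where $t=\operatorname{dist}(x,X)$.*

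**Proof.** Fix nodes in the unit cube at which interpolation by polynomials of degree at most $\lceil\beta\rceil-1$ is uniquely solvable. By continuity, this remains true if each node moves by at most a small constant. The Lagrange basis polynomials and their gradients then stay uniformly bounded on the unit cube.

Let $x_b$ be a training input nearest to $x$. Scale the nodes to a subcube of side $C_0h$ containing $x$ and $x_b$, and move each node to the nearest input of $F$. For large $C_0$, Lemma 5(i) makes this an allowed perturbation. The resulting Lagrange polynomials $\ell_i$ satisfy $|\ell_i|\le C$ and $|\nabla\ell_i|\le C/h$ on the subcube. Put $\ell_i=0$ for all other indices, and set
$$v_i^F(x)=\ell_i(x),\qquad w_i(x)=1\{i=b\}+\ell_i(x)-\ell_i(x_b),$$
using any fixed fold for $w$.

Both sets of weights reproduce polynomials of the given degree at $x$. We may therefore replace $f$ by its Taylor remainder about $x_b$. This remainder vanishes at $x_b$, is at most $C\|f\|_\beta t^\beta$ in absolute value at $x$, and is at most $C\|f\|_\beta h^\beta$ in absolute value at the nodes. Both bounds follow, since $t\le h$ and $|\ell_i(x)-\ell_i(x_b)|\le Ct/h$. ∎

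Since $\|\mu\|=\sup_{|\phi|\le1+V}\int\phi\,d\mu$, these bounds also hold in $\|\cdot\|$ for any measure-valued function satisfying item 1 of Assumption 3.

**Lemma 7 (Pilot estimates).** *From any fold one can compute estimates $\tilde\theta\in\Theta$ and $Q_x\in\mathcal P$, taking finitely many values, such that for every $q\ge1$:*

*(i) under Assumption 2, $\mathrm E|\tilde\theta-\theta_o|^q\le C_qn^{-q/2}$;*

*(ii) under Assumption 3, $\mathrm E\sup_x\|Q_x-P_x\|^q\le C_qh^{\alpha q}$, where $2\alpha=\min\{\beta/2,\,1/2,\,d/(4M+8)\}$.*

**Proof.** (i) Take a maximal $n^{-1/2}$-separated subset of $\Theta$. For each pair $\theta,\theta'$ of its points, count the indices $i\in F$ for which $y_i$ lies in a fixed positive Hahn set of $G_{x_i,\theta}-G_{x_i,\theta'}$. By Lemma 5(ii), the means of this count under $\theta$ and $\theta'$ differ by at least $cn|\theta-\theta'|$. Say that the point whose mean is nearer to the count *beats* the other, breaking ties by a fixed rule. Let $\lambda(\theta)$ be the largest distance from $\theta$ to a point that beats it, or zero if there is none. Let $\tilde\theta$ minimize $\lambda$.

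Choose a point $\theta_1$ of the set within $n^{-1/2}$ of $\theta_o$. If $\tilde\theta\ne\theta_1$, one of them beats the other, so
$$|\tilde\theta-\theta_1|\le\max\{\lambda(\tilde\theta),\lambda(\theta_1)\}=\lambda(\theta_1).$$
The true mean of each count is within $C\sqrt n$ of its mean under $\theta_1$. By Hoeffding's inequality, $\theta'$ therefore beats $\theta_1$ with probability at most $\exp(-cn|\theta'-\theta_1|^2)$, once $\sqrt n|\theta'-\theta_1|$ exceeds a constant. A ball of radius $l/\sqrt n$ contains at most $(2l+1)^k$ points of the set. Summing over shells gives $\Pr\{\sqrt n\lambda(\theta_1)>t\}\le Ce^{-ct^2}$, which proves (i).

(ii) Put $\epsilon=h^{2\alpha}$ and take an $\epsilon$-net of $\mathcal P$ as in Assumption 3. Let $\mathcal A$ contain a positive Hahn set for each difference of two net elements, so that $|\mathcal A|\le\exp(2M\epsilon^{-M})$.

Divide the cube into congruent cells with side between $\sqrt h$ and $2\sqrt h$. Each contains $m\ge ch^{-d/2}$ inputs of the fold, and $P_x$ varies over it by at most $C\epsilon$ in $\|\cdot\|_1$. Let $\hat P$ be the empirical distribution of the corresponding outputs. On this cell, let $Q_x$ be a net element $Q$ minimizing $\max_{A\in\mathcal A}|Q(A)-\hat P(A)|$.

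Our choice of $\alpha$ gives $m\epsilon^2\ge ch^{-d/4}\epsilon^{-M}$. By Hoeffding's inequality and a union bound, $|\hat P(A)-\mathrm E\hat P(A)|\le\epsilon$ for all cells and all $A\in\mathcal A$, except with probability at most $C\exp(-ch^{-d/4})$.

On this event, a net element $Q^*$ nearest to $P_x$ is within $C\epsilon$ of $\hat P$ on $\mathcal A$, and hence so is $Q_x$. As $\mathcal A$ contains a Hahn set of $Q_x-Q^*$, we get $\|Q_x-Q^*\|_1\le C\epsilon$, and thus $\|Q_x-P_x\|_1\le C\epsilon$. Cauchy–Schwarz and the bound on $\int V^2$ now give $\|Q_x-P_x\|\le C\sqrt\epsilon=Ch^\alpha$. On the exceptional event, $\|Q_x-P_x\|\le C$. ∎

**Lemma 8 (Expansion).** *Let $H=H_{x,v}$ with $\sum_i|v_i|\le C$, and put $|H|=\max_{0\le l\le N}\|\partial^lH(\tilde\theta)\|$. Then*
$$|\xi_i|\le C(1+V(y_i))/n,\qquad \|A_m\|\le C|H|\le C,\qquad\|R_N(\theta)\|\le C|\theta-\tilde\theta|^\nu\quad(\theta\in\Theta).$$

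**Proof.** The first bound follows from Lemma 5(ii) and the bound on $\psi$. The same two facts show that $\zeta_F$ has derivatives up to order $N$ bounded by $C$ on $\Theta$, the last being $(\nu-N)$-Hölder with constant $C$. By induction in (4), $\|A_m\|\le C|H|$, and each $R_m$ has the same smoothness.

The score has mean zero and covariance equal to the information, so $\zeta_F(\tilde\theta+t)=t+O(|t|^2)$. Suppose the derivatives of $R_{m-1}$ of orders $0,\dots,m-1$ vanish at $\tilde\theta$, as is true for $m=1$. At $\tilde\theta+t$, both terms defining $R_m$ then equal $A_m[t,\dots,t]+o(|t|^m)$. Hence the derivatives of $R_m$ of orders $0,\dots,m$ vanish at $\tilde\theta$. Taylor's theorem for $R_N$ gives the last bound. ∎

**Proof of Theorem 1.** For a set $A$ of positions, put
$$W_A=1+V(y_0)1\{0\in A\}+\frac1n\sum_{i\in A\setminus\{0\}}V(y_i).$$
For a signed measure on these positions, put $\|\mu\|_*=\int W_A\,d|\mu|$. Since $W_{A\cup A'}\le W_AW_{A'}$ for disjoint sets,
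$$\|\mu\otimes\mu'\|_*\le\|\mu\|_*\|\mu'\|_*.$$
On a single position, $\|\mu\|_*\le\|\mu\|$.

For a set $A$ of training positions, let $P_A$ be the true distribution of $Y_A=(y_i)_{i\in A}$. Write $\mathbf P$ for that of $Y$. Then $\|P_A\|_*\le C$ and $\mathrm E\|\delta_{Y_A}\|_*^2\le C$, whatever the size of $A$. By Assumption 1, it suffices to bound
$$\mathrm E\|\Xi(x)\|_*^2\qquad\text{and}\qquad\|\mathrm E\,\Xi(x)-P_x\otimes\mathbf P\|_*.$$

When working in a group, we write $\mathrm E_0$ for expectation conditional on its pilot fold, $W$ for the observed value of $W_A$ on that fold, and $\rho=\max_i\|Q_{x_i}-P_{x_i}\|$. We have $\mathrm EW^2\le C$, and $\rho\le C$ surely.

*Step 1: independence and second moments.* Written in full, a term of the double sum in (6) is
$$A_m[\xi_{i_1},\dots,\xi_{i_m}]\otimes K_{u1}(i_1)\otimes\dots\otimes K_{um}(i_m)\otimes\delta_{Y_A},\qquad A=T_u\setminus\bigcup_{l=1}^m(\{i_l\}\cup T_{ul}).\tag{9}$$
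The variables $\xi_{i_l}$, the measures $K_{ul}(i_l)$ and $\delta_{Y_A}$ use disjoint sets of outputs outside the pilot fold. They are therefore conditionally independent. The same holds for the factors in each displayed product of (5) and (7). Conditional expectations of these products factorize, as one checks on rectangles.

There are at most $n^m$ terms of the form (9). Lemma 8, Minkowski's inequality and induction from the leaves give
$$\mathrm E_0\|K_u(a)\|_*^2\le C,\qquad \mathrm E_0\|S_u(H)\|_*^2\le C|H|^2.\tag{10}$$
Adding the observed values at the remaining positions multiplies these bounds by at most $CW^2$. As $\sum_i|w_i|\le C$, we obtain $\mathrm E\|\Xi(x)\|_*^2\le C$. This proves the last assertion of the theorem and justifies the exchanges of integrals below.

*Step 2: one level of the recursion.* Define
$$\varepsilon_u=\max_{a\notin T_u}\|\mathrm E_0K_u(a)-P_{x_a}\otimes P_{T_u}\|_*,$$
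and let $e_u$ be the maximum of $\varepsilon$ over the children of $u$. By (10), these quantities are at most $C$. At a leaf, $\varepsilon_u\le\rho$.

Take $\mathrm E_0$ of the sum in (5), and replace $\mathrm E_0K_{u0}(i)$ by $P_{x_i}\otimes P_{T_{u0}}$. The positions in $T_u$ then carry exactly $P_{T_u}$, and the two occurrences of $Q_{x_i}$ cancel. The replaced factor was multiplied by $P_{x_i}-Q_{x_i}$. Hence
$$\Big\|\mathrm E_0\big[K_u(a)-S_u(H_{x_a,v})\big]-\sum_iv_iP_{x_i}\otimes P_{T_u}\Big\|_*\le C\rho\,e_u.\tag{11}$$

Make the corresponding replacements in the expectation of (9), one factor at a time. Put $\eta=\max_F\sum_{i\in F}|\mathrm E_0\xi_i|$, with the maximum over the tree folds of the group. Since $\eta\le C$, multilinearity gives
$$\|\mathrm E_0S_u(H)-\bar H\otimes P_{T_u}\|_*\le C\eta\,e_u,\tag{12}$$
where
$$\bar H=H(\tilde\theta)+\sum_{m=1}^NA_m\Big[\sum_{i\in F_{u1}}\mathrm E_0\xi_i,\dots,\sum_{i\in F_{um}}\mathrm E_0\xi_i\Big].$$

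*Step 3: duplication squares the error.* In (7), let $\mu=P_{x_i}\otimes P_{T_u}$ on the positions $\{i\}\cup T_u$, and let $\mu'=P_{x_i}\otimes P_{T_{u'}}$ on $\{0\}\cup T_{u'}$. Write $\mathrm E_0K=\mu+\Delta$ and $\mathrm E_0K'=\mu'+\Delta'$. On the union of these positions, the conditional expectation of (7) is
$$\mu'\otimes(\mu+\Delta)+(\mu'+\Delta')\otimes\mu-(\mu'+\Delta')\otimes(\mu+\Delta)=\mu'\otimes\mu-\Delta'\otimes\Delta.$$
The other positions contribute a common tensor factor: the observed values on the pilot fold, and the true distributions elsewhere. Averaging over the pilot fold and applying Hölder's inequality,
$$\|\mathrm E\,\Gamma_i-P_{x_i}\otimes\mathbf P\|_*\le C\,\mathrm E[W\varepsilon_u\varepsilon_{u'}]\le C(\mathrm E\varepsilon_u^4\;\mathrm E\varepsilon_{u'}^4)^{1/4}.\tag{13}$$

We now fix the depth. Let $r$ be the smallest integer that is at least $\nu$ in the parametric version, at least $\beta/\alpha$ in the nonparametric version, and at least $\max\{\nu,\beta/\alpha,M\nu/(2\alpha)\}$ in the combined version.

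*Step 4: proof of (2).* Suppose Assumption 2 holds, and put $\omega=|\tilde\theta-\theta_o|\le M$. For $i\in F$,
$$\mathrm E_0\xi_i=I_F(\tilde\theta)^{-1}\int\psi(\cdot\mid x_i,\tilde\theta)\,d(G_{x_i,\theta_o}-G_{x_i,\tilde\theta}).$$
Thus $\eta\le C\omega$ and $\sum_{i\in F}\mathrm E_0\xi_i=\zeta_F(\theta_o)$. By (4) and Lemma 8,
$$\|\bar H-H(\theta_o)\|=\|R_N(\theta_o)\|\le C\omega^\nu.$$
For any weights $v$, we also have
$$P_x=\sum_iv_iP_{x_i}+H_{x,v}(\theta_o).\tag{14}$$

Adding (11) and (12) gives $\varepsilon_u\le C\{\omega^\nu+(\rho+\omega)e_u\}$. By induction from the leaves, every root satisfies
$$\max(\varepsilon_u,e_u)\le C\{\omega^\nu+(\rho+\omega)^r\}.$$
In the parametric version, $\rho\le C\omega$. In the combined version, $G_{\cdot,\theta_o}$ satisfies Assumption 3, so Lemma 7(ii) gives $\mathrm E\rho^q\le C_qn^{-\alpha q/M}$. In either case, Lemma 7(i) and the choice of $r$ bound the $L^4$ norm of the right-hand side by $Cn^{-\nu/2}$.

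Now apply (14) with the weights $w(x)$, (13) to each $\Gamma_i$, and (12) at $u_*$. This yields
$$\|\mathrm E\,\Xi(x)-P_x\otimes\mathbf P\|_*\le Cn^{-\nu}+C\,\mathrm E\big[W(\omega^\nu+\omega e_{u_*})\big]\le Cn^{-\nu/2}.$$
Multiplying by $Bn$ proves (2) for the parametric and combined versions.

*Step 5: proof of (3).* Suppose Assumption 3 holds. For the weights in (5), Lemma 6 gives
$$\Big\|\sum_iv_iP_{x_i}-P_{x_a}\Big\|\le Ch^\beta.$$
In the nonparametric version, $S_u=0$. In the combined version, Lemma 6 applied to $G$ and its $\theta$-derivatives gives $|H_{x_a,v}|\le Ch^\beta$, whatever the value of $\tilde\theta$. So (10) gives $\|\mathrm E_0S_u(H_{x_a,v})\|_*\le Ch^\beta$.

By (11), it follows that $\varepsilon_u\le C(h^\beta+\rho e_u)$. At a root, therefore, $\varepsilon_u\le C(h^\beta+\rho^{r+1})$, which has $L^4$ norm at most $Ch^\beta$ by Lemma 7(ii). Thus (13) is at most $Ch^{2\beta}$.

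At the test input $x=x_j'$, the second bound of Lemma 6 gives
$$\Big\|\sum_iw_i(x)P_{x_i}-P_x\Big\|+|H_{x,w(x)}|\le C(t_j^\beta+t_jh^{\beta-1}).$$
Using (10) for $S_{u_*}$, we conclude that
$$\|\mathrm E\,\Xi(x_j')-P_{x_j'}\otimes\mathbf P\|_*\le C(t_j^\beta+t_jh^{\beta-1}+h^{2\beta}).$$
Averaging over $j$ and multiplying by $Bn$ proves (3) for the nonparametric and combined versions. ∎

**Proof of Proposition 2.** Expand the recursion completely. Then $\Xi(x)$ is a sum of product measures, each of which keeps the observed output at all but at most $C$ training positions. Since $V=0$, we have $|\xi_i|\le C/n$, and the total variations of these measures sum to at most $C$. Replacing the training argument of $L_j$ by the observed $Y$ therefore changes the integral by at most $C\gamma$. This proves the first claim. The difference contributes at most $Cn^2\gamma^2$ to the variance bound, so it remains to treat the fit term.

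In case (b), each $K_u(a)$ has total mass one, because $\sum_iv_i=1$. The marginal of $\Gamma_i$ at position $0$ is then $\delta_{y_i}$, so $\hat P_j=\sum_iw_i(x_j')\delta_{y_i}$. Replacing $y_i$ changes the fit term by at most $Cn(\gamma+B\bar w_i)$. The Efron–Stein inequality gives the claim.

In case (a), $H(\theta)=G_{x,\theta}$ has mass one for all $\theta$. By (4), the values of each $A_m$ have mass zero, so each $K_u(a)$ again has mass one. With $u=u_*$,
$$\hat P_j=G_{x_j',\tilde\theta}+\sum_{m=1}^NA_m\Big[\sum_{i\in F_{u1}}\xi_i,\dots,\sum_{i\in F_{um}}\xi_i\Big].$$
Each inner sum is bounded, and its conditional mean squared distance from $\zeta_F(\theta_o)$ is at most $C/n$. Lemmas 7 and 8 give $\mathrm E\|\hat P_j-P_{x_j'}\|_1^2\le C/n$.

Replacing $\hat P_j$ by $P_{x_j'}$ thus changes the fit term by a variable with second moment at most $CB^2n$. What remains changes by at most $n\gamma$ when one output is replaced. By Efron–Stein, its variance is at most $n^3\gamma^2$. ∎

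**Proof of Theorem 3.** We use the following observation repeatedly. If two priors on the truth give the same marginal distribution of $Y$, then the minimax bias is at least half the difference between their averages of Err.

Write $p(x)$ for the success probability. If $p=p_0+f$, with a constant $p_0\in\{1/2,2/3\}$ and $\|f\|_\beta\le1/4$, then Assumption 3 holds. Also, if $s\le1$ and the derivatives of a function $\Phi$ of each order $l\le\lceil\beta\rceil$ are bounded by $Cs^{-l}$, then $\|s^\beta\Phi\|_\beta\le C$.

One such function, $\Phi_s$, is the convolution of the indicator of $\{x\in\mathbf R^d:\operatorname{dist}(x,X)\ge s/2\}$ with a fixed smooth probability density rescaled to the ball of radius $s/4$. It is nonnegative, vanishes on $X$, and equals one at distance at least $s$ from $X$.

*Part (b).* Compare $p=2/3$ with $p=2/3+f$, where $f=cs^\beta\Phi_s$. The training distributions agree, and the errors differ by
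$$\frac{2n}{n'}\sum_jf(x_j')\;\mathrm E\log\frac{\hat\theta}{1-\hat\theta}.$$
The expectation is positive for every $n$, because $m>n/2$ successes are more probable than $n-m$ successes and give the opposite log odds. It tends to $\log2$, so it is bounded below by a positive constant. This proves (b).

*Part (a).* The upper bound is Theorem 1(b). For the lower bound put $s=\min(h/M,1)$, which has the same order as $h$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on the ball of radius $1/4$ and supported in the open ball of radius $1/2$. The functions $\chi_i(x)=\chi((x-x_i)/s)$ have disjoint supports.

We first find $f$ with $\|f\|_\beta\le1/4$ that vanishes on $X$ and satisfies $\sum_j|f(x_j')|\ge cn'\tau$. If $\beta\le1$, take $f(x)=c\operatorname{dist}(x,X)^\beta$ and use $t_jh^{\beta-1}\le t_j^\beta$. If $\beta>1$, consider
$$f_0=cs^\beta\Phi_{s/4},\qquad f_l(x)=cs^{\beta-1}\sum_i(x-x_i)_l\,\chi_i(x),\quad l=1,\dots,d.$$
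For small $c$, all have norm at most $1/4$, and all vanish on $X$. Using $f_0$ when $t_j>s/4$ and the others when $t_j\le s/4$, we get
$$\sum_{l=0}^d|f_l(x_j')|\ge ct_jh^{\beta-1}.$$
Since now $t_j^\beta\le t_jh^{\beta-1}$, one of these $d+1$ functions will serve as $f$.

Take the procedure that ignores the data and assigns success probability $3/4$ at $x_j'$ if $f(x_j')>0$, and $1/4$ otherwise. Its loss is at most $2\log4<3$. The truths $1/2$ and $1/2+f$ give the same training distribution, and their errors differ by $2(\log3)(n/n')\sum_j|f(x_j')|$. This procedure has minimax bias at least $cn\tau$.

Next take the procedure that assigns probability $3/4$ to the output observed at a nearest training input. Compare $p=1/2$ with the prior
$$p=\tfrac12+b\sum_i\sigma_i\chi_i,\qquad b=cs^\beta,$$
where the $\sigma_i$ are independent uniform signs. Under both, the marginal distribution of $Y$ is that of $n$ independent fair bits.

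If $x_i$ is the chosen neighbour of $x_j'$, then for every choice of signs,
$$\Pr(y_j'=y_i)=\tfrac12+2b^2\chi_i(x_j').$$
Under $p=1/2$ this probability is $1/2$. So the minimax bias of this procedure is at least $cn\pi h^{2\beta}$, where $\pi$ is the fraction of test inputs with $t_j\le s/4$.

Finally, $\tau\ge(1-\pi)(s/4)^\beta\ge c(1-\pi)h^{2\beta}$. One of the two procedures therefore has minimax bias at least $cn(\tau+h^{2\beta})$. ∎

**Proof of Proposition 4.** Let $q>n$ be prime. Divide $[0,1]$ into $q^2$ equal intervals, labelled by $\mathbf F_q^2$. For a polynomial $f$ over $\mathbf F_q$, let $U_f$ be the union of the intervals labelled $(a,f(a))$, $a\in\mathbf F_q$. Let all outputs be uniform on $U_f$.

Consider two priors: $f$ is uniform among polynomials of degree at most $n-1$, or among those of degree at most $n$. Under either prior, the values of $f$ at any $n$ or fewer distinct points are independent and uniform. Hence the marginal distributions of $Y$ agree.

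If the training labels have distinct first coordinates, let $\hat f$ interpolate them with degree at most $n-1$. Otherwise let $\hat f=0$. Predict with the density $(1+1_{U_{\hat f}})/(1+1/q)$, whose loss is at most $2\log2$ in absolute value.

Keep $n$ fixed and let $q\to\infty$. With probability tending to one, the labels of the training outputs and any given test output have distinct first coordinates. On this event, the test output lies in $U_{\hat f}$ with probability one under the first prior, and with probability $1/q$ under the second. The two averages of Err therefore tend to $-2n\log2$ and $0$. Since $\log2>1/2$, the minimax bias exceeds $n/2$ for large $q$. ∎
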